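\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\bs}{\boldsymbol}
\newcommand{\A}{\bs A}\newcommand{\B}{\bs B}\newcommand{\D}{\bs D}\newcommand{\M}{\bs M}
\newcommand{\Sig}{\bs\Sigma}\newcommand{\sg}{\bs\sigma}
\newcommand{\x}{\bs x}\newcommand{\y}{\bs y}\newcommand{\z}{\bs z}\newcommand{\h}{\bs h}
\newcommand{\f}{\bs f}\newcommand{\rr}{\bs r}\newcommand{\vv}{\bs v}
\newcommand{\cS}{\mathcal S}\newcommand{\cT}{\mathcal T}\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}\newcommand{\cH}{\mathcal H}\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}\newcommand{\cV}{\mathcal V}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}\newcommand{\R}{\mathbb R}
\newcommand{\tp}{^{\mathsf T}}
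\newcommand{\cost}{\operatorname{cost}}
\newcommand{\avg}{\operatorname{avg}}

\begin{document}

\title{A Load Condition for Compressed Sensing with Arbitrary Measurement Matrices in Lossy Tree and Mesh Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a fixed $s$-sparse vector in $\R^N$ at the fusion center of a sensor network whose links fail independently. The fusion center knows which measurements arrive. We require the expected Gram matrix of these measurements to be well conditioned on $O(s)$-sparse vectors, but we assume no randomness or incoherence of the measurement matrix and no randomness of the signal. Define the load of a group of sensors as the largest energy that it captures from an $O(s)$-sparse unit vector. For every tree network, we prove that basis pursuit succeeds with probability at least $1-\epsilon$ if each branch at the fusion center has load at most $c/\ln(N/\epsilon)$. The dependence on $N$ cannot be improved in general, by any decoder. We then treat arbitrary undirected networks, where the losses need not split into independent parts. Suppose that the conditioning holds when the links are made slightly less reliable, and that the connected groups of sensors that are then cut off have load at most $\rho$, except with quasi-polynomially small probability. We prove that basis pursuit fails with probability $O(\rho\ln^3N)+o(1)$. Neither proof uses the restricted isometry property of the received matrix, which can fail under our hypotheses.
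\end{abstract}

\section{Introduction}
In compressed sensing based data gathering, the nodes of a network take linear measurements of a sparse vector $\x\in\R^N$ and forward them to a fusion center. Each node holds some rows of a measurement matrix $\A\in\R^{m\times N}$; a pure relay holds none. For a set $\cU$ of nodes, let $\A_\cU$ consist of their rows, and put $\M(\cU)=\A_\cU\tp\A_\cU$. Links can fail, and one failure can remove many rows.

\begin{defn}[Network with Bernoulli erasures]
A network is a finite undirected graph $G$ with link set $\cE$ and a distinguished node $o$, the fusion center, which holds no rows. Each link $e$ works with probability $p_e$, independently of the others. The fusion center receives the measurements of the set $\cT$ of nodes joined to $o$ by working links, and it knows $\cT$.
\end{defn}

The received data are $\y=\A_\cT\x+\bs w$ with $\|\bs w\|\le\nu$. They are decoded by basis pursuit (BP):
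\begin{equation}\label{eq:bp}
\hat\x\in\arg\min\{\|\z\|_1:\ \|\A_\cT\z-\y\|\le\nu\}.
\end{equation}

Joseph and Varshney \cite{JV} asked how much redundancy, and which arrangement of the sensors, compensates for such losses. They gave sufficient conditions for three topologies when $\A$ has independent subGaussian entries. For that ensemble the guarantee depends only on how many rows arrive. In many networks, however, the rows are fixed by the physics and the positions of the sensors. It then matters which rows are lost together, because the sensors behind one relay may be the only ones that see some sparse signal.

This paper addresses the following question: \emph{given any measurement matrix that is good for sparse recovery, and any network, what condition ensures that recovery survives the link failures?} Our answer is in terms of one quantity. For a positive semidefinite matrix $\M$, let $\lambda_k(\M)$ and $\Lambda_k(\M)$ be the minimum and the maximum of $\h\tp\M\h$ over $k$-sparse unit vectors $\h$.

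\begin{defn}[Load]
The load (of order $k$) of a set $\cU$ of nodes is $\Lambda_k(\M(\cU))$.
\end{defn}

The load does not count sensors or rows. A relay may serve any number of sensors and still have a small load.

\subsection{Related literature}
Oversampling as a protection against erasures was proposed in \cite{Charbiwala}. The analysis in \cite{JV} covers star, two-hop tree and serial-star networks. It establishes the restricted isometry property (RIP) of the received subGaussian matrix.

For structured matrices, most of the theory concerns rows that are sampled one at a time and have small entries. Order $s\ln N$ incoherent isotropic rows recover a fixed signal \cite{CRT,CP}, and the anisotropic case is studied in \cite{KG}. Further logarithmic factors give the RIP \cite{RV,HR}, and some further factor is necessary \cite{BLLMR}.

The closest work concerns independent blocks of rows. The results for arbitrary signs in \cite{BBW1,BBW2,CA} use coherence parameters that can exceed the load by a factor of order $\sqrt s$. Adcock, Boyer and Brugiapaglia \cite{ABB} obtain conditions on the spectral norms of the blocks, but they assume that the signal has random signs. Section~\ref{sec:compare} gives a comparison. All of these results need independent blocks. We know of no earlier guarantee for a general matrix under the dependent losses of a mesh network.

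\subsection{Our contributions}
Our guarantees hold with high probability for each fixed signal. They require the expected received Gram matrix to be well conditioned on $k$-sparse vectors, where $k$ is a sufficiently large multiple of $s$.
\begin{itemize}
\item \emph{Tree topologies:} BP succeeds if every branch has load at most $c/\ln(N/\epsilon)$ (Theorem~\ref{thm:tree}). This covers trees of any depth, including the three topologies of \cite{JV}. It also gives a block sampling theorem that needs neither incoherence nor random signs.
\item \emph{Converse results:} The factor $\ln N$ is necessary for some matrices, whatever the decoder (Proposition~\ref{prop:log}). When branches are delivered or lost as a whole, a bounded load is necessary for a high-probability RIP, whatever the matrix (Proposition~\ref{prop:rip}).
\item \emph{Mesh topologies:} On an arbitrary graph, branches are replaced by \emph{islands}, the connected groups that are cut off when the links are slightly thinned. Suppose that the conditioning holds after thinning, and that islands of load above $\rho$ are quasi-polynomially unlikely. Then BP fails with probability $O(\rho\ln^3N)+o(1)$ (Theorem~\ref{thm:mesh}). The result applies to planar grids at every reliability above the percolation threshold.
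\end{itemize}

Both proofs construct a dual certificate by repeated correction, an idea from \cite{CRT,Gross}. We allow the support of the correction to change at every step. It is chosen by greedy selection, as in \cite{SSZ}; a related splitting of vectors into short and flat parts appears in \cite{KLLST}. The main difficulty is that each correction depends on the failures. For trees, we correct separately along every sequence of distinct branches, and control the sum by decoupling \cite{dlPG} and hypercontractivity. For meshes, we use an induction that deletes one disconnected cluster at a time, together with standard tools from percolation \cite{Grimmett}.

\textbf{Notation:} The Euclidean norm is $\|\cdot\|$, and $\|\rr\|_{(k)}$ is the Euclidean norm of the $k$ largest entries of $\rr$ in magnitude. The set $\cS$ indexes the $s$ largest entries of $\x$ in magnitude. The vector $\sg$ equals $\operatorname{sign}(\x)$ on $\cS$ and zero elsewhere, and $\bs e_j$ is the $j$th coordinate vector. The letters $C,c,C_1,C_2$ denote positive universal constants.

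\section{Tree Topologies}
A \emph{branch} is a connected component of the graph $G-o$. In a tree, there is one branch for each link at the fusion center. Losses in different branches are independent, while losses within a branch can be strongly dependent.

Given a parameter $\alpha\in(0,1]$, we say that \emph{BP is stable at $\x$} if, for every $\nu\ge0$ and every noise vector with $\|\bs w\|\le\nu$, all solutions of \eqref{eq:bp} satisfy
\begin{equation}\label{eq:stable}
\|\hat\x-\x\|\le4\|\x_{\cS^c}\|_1+800\sqrt{s/\alpha}\;\nu .
\end{equation}
In particular, an $s$-sparse $\x$ is then recovered exactly from noiseless data. The factor $\sqrt s$ in \eqref{eq:stable} also appears in the fixed-signal bounds of \cite[Theorem 12.22]{FR} and \cite{ABB}.

\begin{theorem}\label{thm:tree}
Let $\alpha\in(0,1]$, $\epsilon\in(0,1)$ and $Cs/\alpha\le k\le N$. Suppose that $\Sig=\E\M(\cT)$ has diagonal entries at most $1$ and that $\lambda_k(\Sig)\ge\alpha$. If every branch has load at most
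\begin{equation}\label{eq:load}
\frac{c\,\alpha}{\ln(N/\epsilon)},
\end{equation}
then for each fixed $\x\in\R^N$, BP is stable at $\x$ with probability at least $1-\epsilon$.

The same holds when $\A_\cT$ is replaced by any stack $\B$ of independent random matrices $\B_1,\dots,\B_R$, provided that $\Sig=\E\B\tp\B$ satisfies the conditions above and each $\Lambda_k(\B_i\tp\B_i)$ is almost surely at most \eqref{eq:load}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:tree}.
\end{proof}

\subsection{Sparse signal recovery guarantees}
Suppose that the network is good when nothing is lost, in the sense that
\begin{equation}\label{eq:rip}
\tfrac12\le\lambda_k(\A\tp\A)\le\Lambda_k(\A\tp\A)\le1 .
\end{equation}
Up to scaling, this is the RIP of order $k$ with constant $1/3$.

\begin{cor}\label{cor:rip}
Let $\A$ be any matrix that satisfies \eqref{eq:rip} with $Cs\le k\le N$. Suppose that every node reaches the fusion center with probability at least $\theta>0$, and that every branch has load at most $c\theta/\ln(N/\epsilon)$. Then noiseless BP recovers each fixed $s$-sparse vector with probability at least $1-\epsilon$.
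\end{cor}
\begin{proof}
Divide the rows of each node $v$ by $\sqrt{\PP\{v\in\cT\}}$. This does not change noiseless BP. It makes $\Sig$ equal to the original $\A\tp\A$, and it multiplies the loads by at most $1/\theta$. Now apply Theorem~\ref{thm:tree} with $\alpha=1/2$.
\end{proof}

The corollary also bounds the number of additional sensors. Attaching $n$ independent copies of the network to the fusion center, and dividing all rows by $\sqrt n$, preserves \eqref{eq:rip} and divides the loads by $n$. If the largest branch load is $\rho$, then $\lceil C\rho\,\theta^{-1}\ln(N/\epsilon)\rceil$ copies therefore suffice.

\subsection{Special cases}
\begin{itemize}
\item \emph{Star:} Each branch is one row $\bs a$, and its load is $\|\bs a\|_{(k)}^2$. If \eqref{eq:rip} holds and the entries are $O(1/\sqrt m)$, the condition becomes $pm\gtrsim s\ln(N/\epsilon)$. This is the familiar rate of \cite{CRT,CP}.
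\item \emph{Two-hop tree:} With sensor links of reliability $p$ and $R$ relay links of reliability $q$, we can take $\theta=pq$. If \eqref{eq:rip} holds and the loads are $O(1/R)$, then $R\gtrsim(pq)^{-1}\ln(N/\epsilon)$ relays suffice. The sparsity enters only through the order $k$.
\item \emph{Serial-star:} A row $\bs a$ that is $j$ hops from the fusion center contributes $p^j\bs a\bs a\tp$ to $\Sig$. Theorem~\ref{thm:tree} applies with each chain as a branch, and it places no separate restriction on the chain length.
\end{itemize}

\subsection{Nature of the bound}
The first proposition shows that an analysis through the RIP cannot avoid a load condition.

\begin{prop}\label{prop:rip}
Let $\A$ be arbitrary, and let each branch be delivered whole with probability $p\le1/2$ and be lost otherwise. If the event $1-a\le\lambda_k(\M(\cT))\le\Lambda_k(\M(\cT))\le1+a$ has probability greater than $1-p$, then every branch has load at most $2a$.
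\end{prop}

The second shows that the factor $\ln N$ in \eqref{eq:load} is needed when $k$ is a constant multiple of $s$. It is a version of the Dirac comb example of \cite{CRT}.

\begin{prop}\label{prop:log}
Let $N\ge4$ and $s\le N/\ln N$ be powers of two, and let $k\le N$. There is a star network with $\Sig=\bs I$ and all loads equal to $8k/(s\ln N)$ that has the following property. For every decoder, some $s$-sparse vector is recovered from noiseless data with probability at most $N^{-1/4}$.
\end{prop}

Both propositions are proved in Appendix~\ref{app:conv}.

\subsection{Comparison with existing work}\label{sec:compare}
Write $\M_i=\B_i\tp\B_i$. The conditions for arbitrary signs in \cite{BBW1,BBW2,CA} require, among other things, that $\max_{j\notin\cS}\sum_{l\in\cS}|(\M_i)_{jl}|$ be logarithmically small. This quantity is at most $\sqrt s$ times the load, and that order is attained. For example, let $\M_i$ be proportional to the identity plus a symmetric pair of off-diagonal blocks that join $\cS$ to $s$ other coordinates, each block being a Hadamard matrix divided by $2\sqrt s$.

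With random signs, \cite[Theorem 3.8]{ABB} needs the spectral norms of the $\M_i$ on the sets $\cS\cup\{j\}$ to be $O(1/\ln^2(N/\epsilon))$, together with $\Sig=\bs I$. Theorem~\ref{thm:tree} allows all sign patterns, needs one logarithm, and allows a singular $\Sig$. The last point matters here because $\Sig$ has rank at most $m$. On the other hand, the earlier parameters depend on the support, and they can be smaller than the load for particular supports.

Theorem~\ref{thm:tree} cannot be derived from the RIP of $\A_\cT$. Take a Walsh--Hadamard matrix in a star network with $s=\sqrt N$. The theorem applies when $O(s\ln N)$ rows arrive on average, whereas the RIP of order $s$ needs order $s\ln^2N$ rows \cite{BLLMR}.

\section{Mesh Topologies}
A mesh network may have a single branch, in which case Theorem~\ref{thm:tree} says nothing. Moreover, the fate of a sensor can depend on every link. We therefore measure the load of the groups that actually become disconnected.

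\begin{defn}[Island]
Fix $\delta\in(0,1)$. Thin the working links by discarding each one independently with probability $\delta$, and let $\cT'\subseteq\cT$ be the set of nodes still joined to $o$. An island is a connected component of the graph formed by the nodes outside $\cT'$ and all working links between them.
\end{defn}

The thinning is used only to state the hypotheses. The fusion center decodes from all of $\cT$.

\begin{theorem}\label{thm:mesh}
Consider any network and any matrix $\A$. Let $\alpha\in(0,1]$, $\delta\in(0,1)$ and $Cs/\alpha\le k\le N$, and suppose that
\[
\lambda_k(\E\M(\cT'))\ge\alpha,\qquad\Lambda_k(\E\M(\cT))\le1 .
\]
For $\rho>0$, let $\gamma$ be the probability that some island has load greater than $\rho$. Put $L=\max\{1,\Lambda_k(\A\tp\A)\}$ and $n=N|\cE|L/(\alpha\delta)$. Then for each fixed $\x\in\R^N$,
\begin{equation}\label{eq:mesh}
\PP\{\text{BP is not stable at }\x\}\le\frac{C\rho\,\ln N\,\ln^2k}{\alpha^2\delta^2}+n^{C\ln k}\,\gamma .
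\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:mesh}.
\end{proof}

\subsection{Dependence on parameters}
The theorem makes no assumption on the degrees, the diameter, or the individual reliabilities $p_e$. The second term of \eqref{eq:mesh} is at most $1/n$ when $\gamma\le\exp(-C\ln^2n)$ for a large enough $C$. For fixed $\alpha$ and $\delta$, island loads of $o(1/\ln^3N)$ then give recovery with probability tending to one.

Some hypothesis beyond the expected Gram matrix is needed, as a fusion center with one unreliable link shows. The island condition is only sufficient, since a heavy island may be redundant. We do not claim that the logarithmic factors in \eqref{eq:mesh}, or its linear dependence on $\rho$, are optimal.

\subsection{Special cases}
Every island lies inside a branch. Hence $\gamma=0$ when $\rho$ is the largest branch load, although Theorem~\ref{thm:tree} is sharper in that case. The following example is outside the reach of Theorem~\ref{thm:tree}.

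\begin{cor}\label{cor:grid}
For each $p>1/2$ there is a constant $C_p$ with the following property. Let $G$ be the $\ell\times\ell$ square grid with its boundary nodes merged into the fusion center, and let all links have reliability $p$. Let $\A$ satisfy \eqref{eq:rip} with $C_ps\le k\le N$, and place its rows on the interior nodes in any way. If every square window of side at most $C_p\ln^2(N\ell)$ has load at most $\rho$, then noiseless BP recovers each fixed $s$-sparse vector with probability at least $1-C_p\rho\ln^3N-1/N$.
\end{cor}
\begin{proof}
Choose $\delta$ such that $p'=(1-\delta)p>1/2$. We use two facts about bond percolation on $\mathbb Z^2$ with parameter $p'$ \cite[Chapters 5 and 11]{Grimmett}. The origin lies in an infinite open cluster with probability $\theta>0$. A given dual vertex lies in a closed dual cluster of diameter at least $r$ with probability at most $e^{-c'r}$, where $c'=c'(p')>0$.

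The first fact gives $\E\M(\cT')\succeq\theta\A\tp\A$, so we can take $\alpha=\theta/2$. An island lies in a component of $G-\cT'$. All links leaving that component are absent after thinning, so it is surrounded by a closed dual circuit. Thus an island of diameter at least $r$ exists with probability at most $\ell^2e^{-c'r}$. Taking $r$ to be a large multiple of $\ln^2(N\ell)$ makes the second term of \eqref{eq:mesh} at most $1/N$.
\end{proof}

\section{Conclusion}
We showed that sparse recovery survives link failures when the expected received Gram matrix is well conditioned on sparse vectors and the groups of sensors that fail together have small load. For trees, the required bound on the load has the optimal dependence on $N$. For general graphs, we lose further logarithmic factors and obtain a weaker probability bound.

All our guarantees concern a fixed signal. We do not know whether a polylogarithmically small load also gives the recovery of all sparse signals at once. Sharpening \eqref{eq:mesh} to match Theorem~\ref{thm:tree} is another open problem.

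\appendices
\section{Toolbox}
Throughout, $\x$ is fixed, and hence so are $\cS$ and $\sg$. We take $C$ large enough that $k\ge16\cdot10^4s/\alpha$. Put $d=\ln N\ge2$, so that $\|\cdot\|_\infty\le\|\cdot\|_d\le e\|\cdot\|_\infty$ on $\R^N$.

Let $\D$ be the diagonal matrix with entries $k$ on $\cS$ and $\sqrt k$ elsewhere. For a matrix $\B$ with $N$ columns, define
\[
\cost_{\B}(\rr)=\min_{\vv}\Big(\|\vv\|^2+\|\D(\rr-\B\tp\vv)\|_d^2\Big)^{1/2}.
\]
This is a norm in $\rr$, and adding rows to $\B$ cannot increase it. The choices $\vv=\B\z$ and $\vv=\bs0$ give
\begin{equation}\label{eq:trivial}
\cost_{\B}(\B\tp\B\z)\le\|\B\z\|,\qquad\cost_{\B}(\rr)\le\|\D\rr\|_d\le3k\|\rr\|_{(k)} .
\end{equation}
We write $\cost_\cU$ when $\B=\A_\cU$.

\begin{lemma}\label{lem:cert}
BP with matrix $\B$ is stable at $\x$ if
\[
\cost_{\B}(\sg)^2+\sum_{j\in\cS}\cost_{\B}(\bs e_j)^2\le10^4s/\alpha .
\]
\end{lemma}
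\begin{proof}
Put $K=100\sqrt{s/\alpha}\le\sqrt k/4$, $\h=\hat\x-\x$ and $H=\|\B\h\|+\|\D^{-1}\h\|_1$. For every $\rr$ and $\vv$,
\[
\langle\rr,\h\rangle=\langle\vv,\B\h\rangle+\langle\D(\rr-\B\tp\vv),\D^{-1}\h\rangle .
\]
Hence $|\langle\rr,\h\rangle|\le\cost_{\B}(\rr)H$, which gives $\|\h_\cS\|\le KH$ and $|\langle\sg,\h\rangle|\le KH$. Since $\|\x+\h\|_1\le\|\x\|_1$,
\[
\|\h_{\cS^c}\|_1\le2\|\x_{\cS^c}\|_1-\langle\sg,\h\rangle\le2\|\x_{\cS^c}\|_1+KH .
\]
Also $\|\B\h\|\le2\nu$ and $\|\h_\cS\|_1/k\le KH/\sqrt k$. Therefore
\[
H\le2\nu+2\|\x_{\cS^c}\|_1/\sqrt k+2KH/\sqrt k,
\]
and so $H\le4\nu+4\|\x_{\cS^c}\|_1/\sqrt k$. Finally, $\|\h\|\le2KH+2\|\x_{\cS^c}\|_1\le8K\nu+4\|\x_{\cS^c}\|_1$.
\end{proof}

The next lemma inverts a Gram matrix up to an error with small entries. Its proof is the usual analysis of forward greedy selection.

\begin{lemma}\label{lem:greedy}
Let $\bs\Gamma$ be positive semidefinite, with diagonal entries at most $1$ and $\lambda_k(\bs\Gamma)\ge\alpha/2$. Every $\rr$ can be written as $\rr=\bs\Gamma\z+\f$, where $\z$ is $k$-sparse, $\f_\cS=\bs0$, and
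\[
\z\tp\bs\Gamma\z\le\frac2\alpha\|\rr\|_{(k)}^2,\qquad
\|\z\|^2\le\frac4{\alpha^2}\|\rr\|_{(k)}^2,\qquad
\|\f\|_\infty^2\le\frac4{\alpha k}\|\rr\|_{(k)}^2 .
\]
\end{lemma}
\begin{proof}
For a set $\mathcal I$ of at most $k$ coordinates, let $\z$ maximize $2\langle\rr,\z\rangle-\z\tp\bs\Gamma\z$ among vectors supported on $\mathcal I$. The maximum $\phi(\mathcal I)$ equals $\z\tp\bs\Gamma\z$ and lies in $[0,2\|\rr\|_{(k)}^2/\alpha]$. This gives the first two bounds. The residual $\f=\rr-\bs\Gamma\z$ vanishes on $\mathcal I$.

If $|\mathcal I|<k$, the test vector $\z+f_j\bs e_j$ shows that $\phi(\mathcal I\cup\{j\})\ge\phi(\mathcal I)+f_j^2$. Start from $\mathcal I=\cS$ and repeatedly add the first index that maximizes $|f_j|$, stopping if $\f=\bs0$. There is room for $k-s\ge k/2$ additions. One of the sets encountered therefore has $\|\f\|_\infty^2\le4\|\rr\|_{(k)}^2/(\alpha k)$.
\end{proof}

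The load enters through the Cauchy--Schwarz inequality. For positive semidefinite $\M$, testing $\M\z$ against $k$-sparse unit vectors gives
\begin{equation}\label{eq:cs}
\|\M\z\|_{(k)}^2\le\Lambda_k(\M)\,\z\tp\M\z .
\end{equation}

We also use four published results.
\begin{itemize}
\item \emph{Bonami's inequality} \cite[Theorem 9.21]{OD}. A polynomial $P$ of degree $l$ in independent uniform signs satisfies $\|P\|_{L^q}\le q^{l/2}\|P\|_{L^2}$ for $q\ge2$. By Minkowski's inequality, this extends to coefficients in a Euclidean space.
\item \emph{Smoothness of $\ell_d$} \cite{Pinelis}. For $d\ge2$, martingale differences $\bs u_i$ in $\R^N$ satisfy $\E\|\sum_i\bs u_i\|_d^2\le d\sum_i\E\|\bs u_i\|_d^2$.
\item \emph{Harris's inequality} \cite[Section 2.2]{Grimmett}. If $F$ is an increasing and $F'$ a decreasing function of independent bits, then $\E FF'\le\E F\,\E F'$.
\item \emph{Russo's formula} \cite[Section 2.4]{Grimmett}. For a function $F$ of independent bits, the derivative of $\E F$ with respect to the mean of one bit is the expected change in $F$ when that bit goes from $0$ to $1$.
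\end{itemize}

\section{Proof of Theorem~\ref{thm:tree}}\label{app:tree}
It suffices to prove the statement for independent blocks. For a network, $\B_i$ consists of the rows of the $i$th branch, with the lost rows replaced by zeros.

A \emph{path} is a sequence $\pi$ of distinct indices from $\{1,\dots,R\}$. Its length is $|\pi|$, and $\pi i$ is its extension by $i\notin\pi$. Let $\E_i$ denote integration over $\B_i$ alone, and put $\Delta_\pi=\prod_{i\in\pi}(\mathrm{Id}-\E_i)$. Every random quantity indexed by $\pi$ below depends only on the blocks in $\pi$.

\subsection{A moment bound for sums over paths}
\begin{lemma}\label{lem:paths}
Let $c_\pi\ge0$, for $|\pi|\le l$, be random weights with $c_\emptyset=1$ such that, whenever $|\pi|<l$,
\begin{equation}\label{eq:weights}
c_{\pi i}\le\kappa^2c_\pi,\qquad\sum_{i\notin\pi}\E_ic_{\pi i}\le\kappa c_\pi .
\end{equation}
Let $X_\pi$, for $|\pi|=l\ge1$, be random vectors in a Euclidean space with $\|X_\pi\|^2\le c_\pi$. For an even integer $q\ge2$, put $\beta^2=4e\,ql\kappa(1+ql\kappa)$.
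\begin{itemize}
\item[(i)] $\big\|\sum_{|\pi|=l}\Delta_\pi X_\pi\big\|_{L^q}\le\beta^l$.
\item[(ii)] Suppose that $X_{\pi i}$ always lies in the $i$th of $R$ fixed, mutually orthogonal subspaces. Then
\[
\Big\|\sum_{|\pi|=l-1}\sum_{i\notin\pi}\Delta_\pi X_{\pi i}\Big\|_{L^q}\le\beta^l/\sqrt q .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Give the indices independent uniform colors from $\{1,\dots,l\}$. Call a path \emph{colored} if its $j$th index has color $j$ for every $j$. A sum over paths of length $l$ equals $l^l$ times the average, over colorings, of its colored part. Let $W_j$ be the sum of $c_\pi$ over the colored paths of length $j$.

Fix a coloring and take an independent copy of all blocks. For $I\subseteq\{1,\dots,l\}$, let $X_\pi^I$ be $X_\pi$ evaluated with the copy on the color classes in $I$. For a colored path, $\Delta_\pi X_\pi$ is the expectation over the copy of $\sum_I(-1)^{|I|}X_\pi^I$. Exchanging block $i$ with its copy changes the sign of this alternating sum if $i\in\pi$, and leaves it unchanged otherwise. We may therefore multiply each alternating sum by $\prod_{i\in\pi}\zeta_i$, with independent uniform signs $\zeta_i$, without changing the joint law.

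Now apply Jensen's inequality, the triangle inequality over the $2^l$ sets $I$, and Bonami's inequality in the signs. Distinct colored paths give distinct monomials, so
\begin{equation}\label{eq:dec}
\Big\|\sum_{|\pi|=l}\Delta_\pi X_\pi\Big\|_{L^q}\le l^l(2\sqrt q)^l\big(\E W_l^{q/2}\big)^{1/q},
\end{equation}
where the expectation includes the coloring.

For (ii), fix also the blocks of color $l$. Apply the same argument to the first $l-1$ colors and the vectors $\sum_{i\text{ of color }l}X_{\pi i}$. By orthogonality, their squared norms sum to at most $W_l$. This gives the right side of \eqref{eq:dec} with one factor $2\sqrt q$ removed.

It remains to bound $W_l$. Let $Y$ be a sum of independent variables in $[0,b]$ with $\E Y\le\mu$. In the expansion of $Y^r$, the last factor either repeats an earlier index or is independent of the earlier factors. Hence $\E Y^r\le(\mu+(r-1)b)\E Y^{r-1}$, and so $\E Y^r\le(\mu+rb)^r$.

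Condition on the color classes $1,\dots,j-1$ and their blocks. Each remaining index has color $j$ independently with probability $1/(l-j+1)$. Group the terms of $W_j$ by their last index. By \eqref{eq:weights}, $W_j$ is then a sum of independent variables in $[0,\kappa^2W_{j-1}]$ with total mean at most $\kappa W_{j-1}/(l-j+1)$. Applying the moment bound with $r=q/2$ for $j=l,\dots,1$ gives
\[
\big(\E W_l^{q/2}\big)^{2/q}\le\prod_{j=1}^l\Big(\frac{\kappa}{l-j+1}+\frac{q\kappa^2}2\Big)\le\frac{\kappa^l(1+ql\kappa)^l}{l!}.
\]
Substituting this in \eqref{eq:dec} and using $l!\ge(l/e)^l$ proves both parts.
\end{proof}

\subsection{Proof of the theorem}
Put $t=\lceil2\ln(N/\epsilon)\rceil$, $\rho=\alpha/(4000t)$ and $\kappa=2\rho/\alpha$. For small enough $c$, the matrices $\M_i=\B_i\tp\B_i$ satisfy $\Lambda_k(\M_i)\le\rho$. For $|\pi|\le t$, the deterministic matrix $\Sig^\pi=\sum_{i\notin\pi}\E\M_i$ then has $\lambda_k(\Sig^\pi)\ge\alpha-t\rho\ge\alpha/2$. Its diagonal entries are at most $1$.

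\emph{Construction.} Fix a unit vector $\rr$ and set $\rr_\emptyset=\rr$. For $|\pi|<t$, apply Lemma~\ref{lem:greedy} to $\rr_\pi$ and $\Sig^\pi$, and define the vectors of the next level by
\[
\rr_\pi=\Sig^\pi\z_\pi+\f_\pi,\qquad\rr_{\pi i}=\M_i\z_\pi\quad(i\notin\pi).
\]
Let $c_\emptyset=1$ and $c_{\pi i}=\rho\,\z_\pi\tp\M_i\z_\pi$. By \eqref{eq:cs}, $\|\rr_\pi\|_{(k)}^2\le c_\pi$. Lemma~\ref{lem:greedy} then gives
\[
c_{\pi i}\le\rho^2\|\z_\pi\|^2\le\kappa^2c_\pi,\qquad
\sum_{i\notin\pi}\E_ic_{\pi i}=\rho\,\z_\pi\tp\Sig^\pi\z_\pi\le\kappa c_\pi,\qquad
\|\f_\pi\|_\infty^2\le\frac{4c_\pi}{\alpha k}.
\]
In particular, \eqref{eq:weights} holds.

Since $\z_\pi$ does not depend on $\B_i$ for $i\notin\pi$,
\begin{equation}\label{eq:onestep}
\rr_\pi=\sum_{i\notin\pi}\M_i\z_\pi+\f_\pi-\sum_{i\notin\pi}(\mathrm{Id}-\E_i)\rr_{\pi i}.
\end{equation}
Let $\iota_i$ place a vector in the rows of the $i$th block, and define
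\[
\bs R_l=\sum_{|\pi|=l}\Delta_\pi\rr_\pi,\qquad
\bs F_l=\sum_{|\pi|=l}\Delta_\pi\f_\pi,\qquad
\bs V_l=\sum_{|\pi|=l-1}\sum_{i\notin\pi}\Delta_\pi\,\iota_i(\B_i\z_\pi).
\]
The operator $\Delta_\pi$ commutes with multiplication by $\B_i$ or $\B_i\tp$ when $i\notin\pi$. Applying it to \eqref{eq:onestep} and summing over $|\pi|=l$ gives $\bs R_l=\B\tp\bs V_{l+1}+\bs F_l-\bs R_{l+1}$. Thus
\begin{equation}\label{eq:expansion}
\rr=\sum_{l=0}^{t-1}(-1)^l\big(\B\tp\bs V_{l+1}+\bs F_l\big)+(-1)^t\bs R_t .
\end{equation}
Every $\bs F_l$ vanishes on $\cS$.

\emph{Estimates.} At level $1\le l\le t$, use the moment $q_l=2\lceil t/l\rceil$. Then $2t\le lq_l\le4t$, so $lq_l\kappa\le1/500$ and $e\beta\le1/2$ in Lemma~\ref{lem:paths}. By Markov's inequality, a variable exceeds $e^l$ times its $L^{q_l}$ norm with probability at most $e^{-2t}$.

Apply part (i) of the lemma to each coordinate of $\bs F_l$ and $\bs R_t$. Apply part (ii) with $X_{\pi i}=\sqrt\rho\,\iota_i(\B_i\z_\pi)$. Except with probability $(N+1)te^{-2t}\le Ne^{-t}$, all the terms of \eqref{eq:expansion} satisfy
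\[
\|\bs F_l\|_\infty\le\frac{2\cdot2^{-l}}{\sqrt{\alpha k}},\qquad
\|\bs R_t\|_\infty\le2^{-t}\le\frac1N,\qquad
\|\bs V_l\|\le\frac{2^{-l}}{\sqrt{q_l\rho}}\le2^{-l}\sqrt{\frac{2000\,l}\alpha}.
\]
The bound on $\bs F_0$ is deterministic.

Take $\vv=\sum_{l=0}^{t-1}(-1)^l\bs V_{l+1}$. Since $\sum_{l\ge1}2^{-l}\sqrt l\le\sqrt2$, we get $\|\vv\|^2\le4000/\alpha$. Also $\|\D(\rr-\B\tp\vv)\|_\infty\le4/\sqrt\alpha+k/N\le5/\sqrt\alpha$. Hence $\cost_{\B}(\rr)^2\le5000/\alpha$.

Apply this to $\bs e_j$ for $j\in\cS$, and to $\sg/\|\sg\|$ if $\sg\ne\bs0$. The hypothesis of Lemma~\ref{lem:cert} then holds except with probability $(s+1)Ne^{-t}\le\epsilon$.\hfill\qed

\section{Proofs of Propositions~\ref{prop:rip} and~\ref{prop:log}}\label{app:conv}
\subsection{Proof of Proposition~\ref{prop:rip}}
Suppose that a branch captures energy greater than $2a$ from a $k$-sparse unit vector $\h$. Condition on all other branches. The two possible values of $\|\A_\cT\h\|^2$ differ by more than $2a$, so one of them lies outside $[1-a,1+a]$. That value occurs with probability at least $p$, which contradicts the hypothesis.\hfill\qed

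\subsection{Proof of Proposition~\ref{prop:log}}
Index the rows and columns by $\mathbb F_2^{\log_2N}$. Put $p=s\ln N/(8N)\le1/8$ and $A_{uv}=(-1)^{\langle u,v\rangle}/\sqrt{Np}$. Give each row its own link of reliability $p$. Then $\Sig=\bs I$ and each load is $k/(Np)=8k/(s\ln N)$. Fix a subspace $\cV$ with $s$ elements. It suffices to bound the success probability for a random $s$-sparse signal.

If $s\le\sqrt N$, let $\x$ be the indicator of a uniformly random coset of $\cV$. Rows outside $\cV^\perp$ measure zero, and each of the $N/s$ rows in $\cV^\perp$ has two possible outcomes. If $Z$ of the latter arrive, a decoder succeeds with probability at most $2^Zs/N$. The expectation of this bound is at most $e^{pN/s}N^{-1/2}=N^{-3/8}$.

If $s>\sqrt N$, let $\x$ be standard Gaussian on $\cV$. Rows in the same coset of $\cV^\perp$ agree on $\cV$. If all rows in one of these $s$ cosets are lost, the received matrix has rank less than $s$ on $\cV$, and recovery has probability zero. The cosets are lost independently, each with probability $(1-p)^{N/s}\ge e^{-2pN/s}=N^{-1/4}$. The success probability is therefore at most $\exp(-sN^{-1/4})\le N^{-1/4}$.\hfill\qed

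\section{Proof of Theorem~\ref{thm:mesh}}\label{app:mesh}
Give the links independent uniform labels $\xi_e\in[0,1]$. Call $e$ \emph{$\tau$-open} if $\xi_e\le\tau p_e$, and $\tau$-closed otherwise. A $\tau$-cluster is a connected component of the graph of $\tau$-open links. The working links are the $1$-open ones, and those that survive thinning are the $(1-\delta)$-open ones.

For a node set $\cW\not\ni o$, let $\cT_\tau^\cW$ be the $\tau$-cluster of $o$ in $G-\cW$, and put $\Sig_\tau^\cW=\E\M(\cT_\tau^\cW)$. This matrix increases with $\tau$ and satisfies $\Sig_\tau^\cW\preceq\E\M(\cT)$ for $\tau\le1$.

We first show that deleting a few typical disconnected clusters preserves the conditioning of this matrix. We then bound the cost of a fluctuation by costs in networks with one more cluster deleted. An induction combines the two facts.

\subsection{Deleting disconnected clusters}
A \emph{state of depth $j$} is an event of positive probability of the form
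\[
\Omega=\bigcap_{i=1}^j\big\{\cW_i\text{ is a }\tau_i\text{-cluster of }G-\cW_1-\dots-\cW_{i-1}\big\},
\]
where $o\notin\cW_i$ and $\tau_i\in[1-\delta,1-\delta/2]$. The sets and levels are regarded as part of the state, and we write $\cW=\bigcup_i\cW_i$. Conditionally on $\Omega$, the following hold.
\begin{itemize}
\item The labels in $G-\cW$ are independent and uniform.
\item The labels of the links between $\cW$ and its complement are independent of these and of one another. Each such link is conditioned only on being $\tau_i$-closed for one $i$.
\item We have $\cT'=\cT^\cW_{1-\delta}$, and each $\cW_i$ lies in a single island.
\end{itemize}
Let $\gamma(\Omega)$ be the conditional probability, given $\Omega$, that some island has load greater than $\rho$.

\begin{lemma}\label{lem:mean}
For a state of depth $j$ and every $\tau\in[1-\delta,1]$,
\[
\lambda_k(\Sig_\tau^\cW)\ge\alpha-\frac2\delta\big(j\rho+L\gamma(\Omega)\big).
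\]
\end{lemma}
\begin{proof}
It suffices to take $\tau=1-\delta$. Fix a $k$-sparse unit vector $\h$ and write $g(\cU)=\h\tp\M(\cU)\h$. Let $\cH$ range over the $\tau$-clusters of $G-\cW$ that do not contain $o$. Put $a_\cH=1-\prod_e(1-p_e)$, where the product is over the links between $\cH$ and $\cW$.

In the unconditioned network, $\cH$ can belong to $\cT'$ only if one of those links works. Therefore
\begin{equation}\label{eq:loss}
\alpha\le\h\tp\Sig_\tau^\cW\h+g(\cW)+\E\sum_\cH a_\cH\,g(\cH).
\end{equation}

Now condition on $\Omega$. The law of the clusters $\cH$ is unchanged. Each link $e$ between $\cH$ and $\cW$ works, independently, with probability at least $\delta p_e/2$. So $\cH$ has a working link to $\cW$ with probability at least $1-\prod_e(1-\delta p_e/2)\ge\delta a_\cH/2$.

The union of $\cW$ and all clusters $\cH$ with such a link lies in at most $j$ islands. Its value under $g$ is at most $j\rho$ if no island has load greater than $\rho$, and it is always at most $L$. Hence
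\[
\frac\delta2\Big(g(\cW)+\E\sum_\cH a_\cH\,g(\cH)\Big)\le j\rho+L\gamma(\Omega).
\]
Together with \eqref{eq:loss}, this proves the lemma.
\end{proof}

\subsection{The cost of a fluctuation}
Fix $\cW$, $\tau\in(0,1)$ and $\z\in\R^N$, and work in $G-\cW$. Let $\omega_e$ indicate that $e$ is $\tau$-open. Let $\cH_e(\omega)$ be the set of nodes that are joined to $o$ when $e$ is forced open, but not when $e$ is forced closed.

A nonempty value $\cH$ of $\cH_e$ omits $o$ and contains exactly one endpoint of $e$. The event $\{\cH_e=\cH\}$ is the intersection of two events:
\begin{itemize}
\item[(a)] The set $\cH$ is a cluster when $e$ is forced closed. This depends only on the links, other than $e$, that touch $\cH$.
\item[(b)] The other endpoint of $e$ is joined to $o$ in $G-\cW-\cH$. This is an increasing event in the links of that graph.
\end{itemize}
For nonempty $\cH$, define $\mu_\tau(\cH)$ below, and let $\bs Y_\tau$ be the fluctuation in direction $\z$:
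\[
\mu_\tau(\cH)=\sum_e\tau p_e(1-\tau p_e)\,\PP\{\cH_e=\cH\},\qquad
\bs Y_\tau=\big(\M(\cT_\tau^\cW)-\Sig_\tau^\cW\big)\z .
\]

\begin{lemma}\label{lem:fluct}
For every $\eta\in(0,1)$,
\begin{align}
\E\cost_{\cT_\tau^\cW}(\bs Y_\tau)^2&\le\frac d\eta\sum_\cH\mu_\tau(\cH)\;\E\cost_{\cT^{\cW\cup\cH}_{\tau(1-\eta)}}\big(\M(\cH)\z\big)^2,\label{eq:fluct}\\
\E\langle\z,\bs Y_\tau\rangle^2&\le\sum_\cH\mu_\tau(\cH)\big(\z\tp\M(\cH)\z\big)^2 .\label{eq:var}
\end{align}
\end{lemma}
\begin{proof}
Order the links. Revealing them one at a time gives the martingale decomposition
\[
\bs Y_\tau=\sum_e(\omega_e-\tau p_e)\y_e,\qquad\y_e=\E\big[\M(\cH_e)\z\mid\omega_{e'},\ e'<e\big].
\]
Orthogonality of the increments and Jensen's inequality give \eqref{eq:var}.

For \eqref{eq:fluct}, we must separate the random norm from the increments. Let $\cJ$ contain each link independently with probability $\eta$. Let $\cU$ be the cluster of $o$ formed by the open links outside $\cJ$. Since $\cU\subseteq\cT_\tau^\cW$, convexity gives
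\[
\cost_{\cT_\tau^\cW}(\bs Y_\tau)^2\le\eta^{-2}\,\E_\cJ\cost_\cU\Big(\sum_{e\in\cJ}(\omega_e-\tau p_e)\y_e\Big)^2 .
\]
Given $\cJ$ and the bits outside $\cJ$, the set $\cU$ is fixed and the sum is still a martingale. Choose the minimizer $\vv_e$ in the definition of $\cost_\cU(\y_e)$. It is predictable for this martingale. Use $\sum_{e\in\cJ}(\omega_e-\tau p_e)\vv_e$ as a candidate for the whole sum. Orthogonality and the smoothness of $\ell_d$ give
\begin{equation}\label{eq:type}
\E\cost_{\cT_\tau^\cW}(\bs Y_\tau)^2\le\frac d{\eta^2}\sum_e\tau p_e(1-\tau p_e)\,\E\big[\mathbf 1_{e\in\cJ}\cost_\cU(\y_e)^2\big].
\end{equation}

Fix $e$. Let $\omega'$ agree with $\omega$ before $e$ and be independently resampled elsewhere. Let $\cU_\cH\subseteq\cU$ be the cluster of $o$ formed by the $\omega$-open links outside $\cJ$ in $G-\cW-\cH$. By Jensen's inequality and the monotonicity of the cost, the last expectation in \eqref{eq:type} is at most
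\[
\sum_\cH\E\Big[\mathbf 1_{e\in\cJ}\,\mathbf 1_{\cH_e(\omega')=\cH}\,\cost_{\cU_\cH}\big(\M(\cH)\z\big)^2\Big].
\]
Consider one term. The event $\{e\in\cJ\}$ and the event (a) for $\omega'$ are independent of each other and of all variables on $G-\cW-\cH$. Given $\cJ$, the event (b) is increasing in the original and resampled bits of that graph, while the cost is decreasing in them. By Harris's inequality, the term is at most
\[
\eta\,\PP\{\cH_e=\cH\}\;\E\cost_{\cU_\cH}\big(\M(\cH)\z\big)^2 .
\]
Finally, $\cU_\cH$ has the law of $\cT^{\cW\cup\cH}_{\tau(1-\eta)}$. Substitution in \eqref{eq:type} proves \eqref{eq:fluct}.
\end{proof}

We need two bounds on $\mu_\tau$. Russo's formula gives
\begin{equation}\label{eq:russo}
\sum_\cH\mu_\tau(\cH)\,\z\tp\M(\cH)\z\le\sum_ep_e\,\E\,\z\tp\M(\cH_e)\z=\frac{\partial}{\partial\tau}\,\z\tp\Sig_\tau^\cW\z .
\end{equation}

Next, suppose that $\cW$ comes from a state $\Omega$ and that $\tau\in[1-\delta,1-\delta/2]$. Let $\Omega_\cH$ be the intersection of $\Omega$ with the event that $\cH$ is a $\tau$-cluster of $G-\cW$. By (a),
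\[
(1-\tau p_e)\PP\{\cH_e=\cH\}\le\PP\{\Omega_\cH\mid\Omega\}.
\]
In particular, $\Omega_\cH$ is a state whenever $\mu_\tau(\cH)>0$, and its depth is one more than that of $\Omega$. The events $\Omega_\cH$ are disjoint as $\cH$ ranges over the sets containing a given node. Summing over the two endpoints of each link, we obtain
\begin{equation}\label{eq:bad}
\sum_\cH\mu_\tau(\cH)\,\gamma(\Omega_\cH)\le2|\cE|\,\gamma(\Omega).
\end{equation}
Note also that $\gamma(\Omega_\cH)=1$ if $\cH$ has load greater than $\rho$.

\subsection{The induction}
Put
\[
t=1+\lceil\log_2(9k^2)\rceil,\qquad\eta=\frac\delta{4t},\qquad\kappa=\frac{4d\rho}{\alpha^2\eta^2},\qquad b=\frac{8|\cE|L^2}{\alpha^2},\qquad\gamma_*=\frac{\alpha\delta}{8L}.
\]
We may assume that $\kappa\le1/6$ and $\gamma\le\gamma_*$, since otherwise the right side of \eqref{eq:mesh} exceeds $1$ for large $C$. The first assumption implies $t\rho\le\alpha\delta/8$.

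For $0\le i\le t$, define
\[
u_i=1-\delta+2i\eta,\qquad Q_i=192/\alpha+9k^22^{-i},\qquad\Gamma_i=n^{C_1i}.
\]
Each of $k,d,t,L,|\cE|,1/\alpha,1/\delta$ is at most $n$. We can therefore choose the universal constant $C_1$ so that, for $i\ge1$,
\begin{equation}\label{eq:Gamma}
\Gamma_i\ge9k^2/\gamma_*,\qquad\Gamma_i\ge(3db/\eta)(Q_{i-1}+\Gamma_{i-1}).
\end{equation}

We claim that, for every state $\Omega$ of depth at most $t-i$ and every fixed $\rr$,
\begin{equation}\label{eq:claim}
\E\cost_{\cT^\cW_{u_i}}(\rr)^2\le\big(Q_i+\Gamma_i\gamma(\Omega)\big)\|\rr\|_{(k)}^2 .
\end{equation}
If $i=0$ or $\gamma(\Omega)>\gamma_*$, this follows from \eqref{eq:trivial} and \eqref{eq:Gamma}. So let $i\ge1$, $\gamma(\Omega)\le\gamma_*$ and $\|\rr\|_{(k)}=1$, and assume the claim for $i-1$.

Let $\avg$ denote the uniform average over $\tau\in[u_i-\eta,u_i]$. This interval lies in $[1-\delta,1-\delta/2]$, and $\tau(1-\eta)\ge u_{i-1}$ on it. By Lemma~\ref{lem:mean}, the matrix $\avg\Sig_\tau^\cW$ satisfies the hypotheses of Lemma~\ref{lem:greedy}. Let $\z,\f$ be the resulting vectors. They are deterministic and do not depend on $\tau$, and
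\[
\rr=\avg\M(\cT_\tau^\cW)\z+\f-\avg\bs Y_\tau .
\]
We have $\|\D\f\|_d^2\le4e^2/\alpha\le30/\alpha$. By \eqref{eq:trivial}, convexity and monotonicity,
\begin{equation}\label{eq:three}
\cost_{\cT^\cW_{u_i}}(\rr)^2\le3(X+30/\alpha+Z),
\end{equation}
where
\[
X=\avg\z\tp\M(\cT_\tau^\cW)\z,\qquad Z=\avg\cost_{\cT_\tau^\cW}(\bs Y_\tau)^2 .
\]
Lemma~\ref{lem:greedy} gives $\E X\le2/\alpha$.

To bound $\E Z$, put $w(\cH)=\Lambda_k(\M(\cH))\,\z\tp\M(\cH)\z$. Since $\z$ is $k$-sparse and $\|\z\|^2\le4/\alpha^2$, we have $w(\cH)\le4L^2/\alpha^2$. Separating the sets of load greater than $\rho$ gives
\[
w(\cH)\le\rho\,\z\tp\M(\cH)\z+(4L^2/\alpha^2)\,\gamma(\Omega_\cH).
\]
The function $\z\tp\Sig_\tau^\cW\z$ of $\tau$ takes values in $[0,4/\alpha^2]$. The average of its derivative is therefore at most $4/(\alpha^2\eta)$. Thus \eqref{eq:russo} and \eqref{eq:bad} imply
\begin{equation}\label{eq:w}
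\avg\sum_\cH\mu_\tau(\cH)w(\cH)\le\frac{4\rho}{\alpha^2\eta}+b\gamma(\Omega),\qquad
\avg\sum_\cH\mu_\tau(\cH)w(\cH)\gamma(\Omega_\cH)\le b\gamma(\Omega).
\end{equation}

Apply the induction hypothesis to each term of \eqref{eq:fluct}, with the state $\Omega_\cH$ and the fixed vector $\M(\cH)\z$. By \eqref{eq:cs}, $\|\M(\cH)\z\|_{(k)}^2\le w(\cH)$. Using \eqref{eq:w}, we get
\begin{equation}\label{eq:Z}
\E Z\le\kappa Q_{i-1}+(db/\eta)(Q_{i-1}+\Gamma_{i-1})\gamma(\Omega).
\end{equation}
Since $3\kappa\le1/2$ and $96/\alpha+Q_{i-1}/2=Q_i$, the bounds \eqref{eq:three}, \eqref{eq:Z} and \eqref{eq:Gamma} prove \eqref{eq:claim}.

\subsection{Proof of the theorem}
Consider the last step $i=t$, with the state of depth zero. Here $\cW=\emptyset$, $\gamma(\Omega)=\gamma$ and $Q_{t-1}\le193/\alpha$. We have $X-\E X=\avg\langle\z,\bs Y_\tau\rangle$ and $(\z\tp\M(\cH)\z)^2\le\|\z\|^2w(\cH)$. Hence \eqref{eq:var} and \eqref{eq:w} give
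\[
\alpha^2\,\E(X-\E X)^2\le4(\kappa+b\gamma).
\]
Also $X\le3/\alpha+\alpha(X-\E X)^2$. Since $\cT\supseteq\cT^\emptyset_{u_t}$, the bound \eqref{eq:three} becomes
\[
\cost_\cT(\rr)^2\le\frac{99+\Xi_{\rr}}\alpha,\qquad\Xi_{\rr}=3\alpha^2(X-\E X)^2+3\alpha Z\ge0 .
\]
By \eqref{eq:Z} and the variance bound, $\E\Xi_{\rr}\le600\kappa+n^{C_2t}\gamma$.

Apply this to $\bs e_j$ for $j\in\cS$, and to $\sg/\|\sg\|$ if $\sg\ne\bs0$. The squared norms of the $\bs e_j$ and $\sg$ sum to at most $2s$. Markov's inequality for the corresponding weighted sum of the variables $\Xi_{\rr}$ gives
\[
\cost_\cT(\sg)^2+\sum_{j\in\cS}\cost_\cT(\bs e_j)^2\le200s/\alpha,
\]
except with probability $600\kappa+n^{C_2t}\gamma$. On this event, Lemma~\ref{lem:cert} shows that BP is stable at $\x$. Finally, $t=O(\ln k)$ and $\kappa=64\rho\,t^2\ln N/(\alpha\delta)^2$, which gives \eqref{eq:mesh}.\hfill\qed

\end{document}
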